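\documentclass[a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{mathtools, amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\T}{\mathsf{T}}

\newcommand{\std}{\mathrm{std}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\trv}{\mathrm{trv}}
\newcommand{\id}{\mathrm{id}}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Block-diagonalizing invariant sums of squares]{A short proof of
  the symmetry reduction in the semidefinite programming bound for the
  kissing number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{52C17, 90C22}


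\begin{document}

\begin{abstract}
  Machado and Oliveira (2016) obtained upper bounds for the kissing
  number by describing the symmetric sums of squares in three
  variables with three small positive semidefinite matrices. We prove
  their block-diagonalization theorem by computing the length of a
  vector of~$\R^6$ in two orthonormal bases. The proof uses no theorem
  of representation theory, and the argument extends to every finite
  group.
\end{abstract}

\maketitle


\section{Introduction}

The \emph{kissing number}~$\tau_n$ is the largest size of a set of
unit vectors in~$\R^n$ any two of which make an angle of at
least~$\pi/3$. Bachoc and Vallentin~\cite{BV} showed how to bound it
from above by semidefinite programming. Machado and Oliveira~\cite{MO}
used the symmetry of the polynomials in this bound to shrink the
programs, and by solving them improved the bounds then known
for~$n = 9$, \dots,~$23$. Leijenhorst and de Laat~\cite{LL} later went
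further for~$n = 11$, \dots,~$23$.

The main theorem of Machado and Oliveira~\cite[Theorem~3.2]{MO},
stated below as Theorem~\ref{thm:main}, is the block-diagonalization
behind their computations. It is an instance of the theory of
Gatermann and Parrilo~\cite{GP}, versions of which have been proved by
Cimpri\v{c}, Kuhlmann, and Scheiderer~\cite{CKS}, by Bachoc, Gijswijt,
Schrijver, and Vallentin~\cite{BGSV}, by Blekherman and
Riener~\cite{BR}, and, very concisely, by Leijenhorst and de
Laat~\cite[\S4]{LL}. These proofs, like the one in~\cite{MO},
decompose the space of polynomials under the group and apply Schur's
lemma to an invariant matrix or bilinear form. To arrive at
Theorem~\ref{thm:main} in this way one also has to choose compatible
bases in equivalent irreducible subspaces, know the irreducible
representations of the group, and check that everything can be done
over the reals.

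The proof in~\S\ref{sec:proof} has none of these steps. It takes the
six polynomials obtained by permuting the variables of a polynomial as
the coordinates of a vector in~$\R^6$, and computes the length of this
vector in a second orthonormal basis, which is the same for all
degrees. The blocks and the formula for their sizes come out together.

The closest earlier argument that we know concerns kernels. Cohn and
Woo~\cite[Theorem~3]{CW}, following Bochner~\cite{Bochner}, write an
invariant positive-definite kernel as the Gram kernel of an
equivariant map into a Hilbert space built from the kernel, and then
split that space into irreducible subspaces; see also de
Laat~\cite[Appendix~A]{deLaat}. We borrow the idea of splitting the
target of an equivariant map. Equivariant polynomial maps appear
already in~\cite[\S5]{GP}. Our other ingredients are classical too:
the bijection~\eqref{eq:bijection} is a case of Frobenius reciprocity
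and identity~\eqref{eq:pythagoras} is a case of the Plancherel formula
(see Serre~\cite{Serre}), though we verify both directly. What we add
is the observation that these two facts about one fixed target space
give the whole theorem.


\section{The semidefinite programming bound}
\label{sec:bound}

We fix notation and indicate where the theorem is used. Let~$\Scal_3$
permute the coordinates of~$x = (u, v, t) \in \R^3$, and for a
polynomial~$p$ put~$(\sigma p)(x) = p(\sigma^{-1} x)$. Call~$p$
\emph{invariant} if~$\sigma p = p$ for all~$\sigma \in \Scal_3$. The
space of real polynomials of degree at most~$d$ is denoted
by~$\R[x]_{\leq d}$, and~$\langle A, B\rangle = \tr(B^\T A)$ for
square matrices of equal size. Matrices of size zero are allowed, and
their inner product is~$0$.

The costly constraint in the bound of Bachoc and Vallentin asks that
an invariant polynomial~$P$, which depends linearly on the variables
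of the program, be nonpositive on a certain
set~$\Delta \subseteq \R^3$. Machado and Oliveira describe~$\Delta$ by
inequalities~$s_1 \geq 0$, \dots,~$s_4 \geq 0$ with invariant
polynomials~$s_i$, and enforce the constraint through an identity
\[
P + p_0 + s_1 p_1 + \cdots + s_4 p_4 = 0,
\]
in which the~$p_i$ are invariant sums of squares of bounded degree. So
one needs an economical description of such sums of squares. The
optimal value of the program does not depend on which description is
chosen. The numerical bounds of~\cite{MO} come from solving the
program by computer, and we do not repeat that computation.


\section{Exploiting symmetry}
\label{sec:symmetry}

Fix an integer~$d \geq 0$. Let~$W$ be a Euclidean space on
which~$\Scal_3$ acts by orthogonal maps. Denote by~$E(W)$ the vector
space of polynomial maps~$F\colon \R^3 \to W$ of degree at most~$d$
that are \emph{equivariant}:
\[
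F(\sigma x) = \sigma\bigl(F(x)\bigr)\qquad
\text{for all~$\sigma \in \Scal_3$ and~$x \in \R^3$.}
\]
Choose any basis~$F_1$, \dots,~$F_m$ of~$E(W)$ and let~$V(W)$ be
the~$m \times m$ matrix with entries~$F_k(x) \cdot F_l(x)$. These are
polynomials of degree at most~$2d$, and they are invariant because the
action on~$W$ is orthogonal.

\begin{lemma}
\label{lem:gram}
The polynomials~$\langle V(W), Q\rangle$ with~$Q$ positive
semidefinite are exactly the finite sums of polynomials~$\|F\|^2$
with~$F \in E(W)$.
\end{lemma}

\begin{proof}
The positive semidefinite matrices are the finite sums of
matrices~$y y^\T$ with~$y \in \R^m$,
and~$\langle V(W), y y^\T\rangle = \|y_1 F_1 + \cdots + y_m F_m\|^2$.
\end{proof}

We use three spaces. On~$W_\trv = \R$ every permutation acts as the
identity, and on~$W_\alt = \R$ it acts as multiplication by its sign.
On~$W_\std = \R^2$ a permutation~$\sigma$ acts as the orthogonal
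map~$\rho(\sigma)$ that permutes according to~$\sigma$ the vertices of
an equilateral triangle centered at the origin. Put
\[
V^\trv_d = V(W_\trv),\qquad V^\alt_d = V(W_\alt),\qquad
V^\std_d = V(W_\std).
\]

\begin{theorem}
\label{thm:main}
The matrices~$V^\trv_d$, $V^\alt_d$, and~$V^\std_d$ have invariant
entries of degree at most~$2d$, and their respective sizes~$a$, $b$,
and~$c$ satisfy~$a + b + 2c = \binom{d+3}{3}$. The invariant sums of
squares in~$\R[u, v, t]_{\leq 2d}$ are exactly the polynomials
\begin{equation}
\label{eq:blocks}
\langle V^\trv_d, Q^\trv\rangle + \langle V^\alt_d, Q^\alt\rangle
+ \langle V^\std_d, Q^\std\rangle
\end{equation}
with~$Q^\trv$, $Q^\alt$, and~$Q^\std$ real and positive semidefinite.
\end{theorem}

The next section contains the proof. In~\S\ref{sec:further}, on which
the proof does not depend, we treat other groups and write the
matrices down explicitly.


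\section{A proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We have seen that the entries are invariant and have degree at
most~$2d$. So every polynomial~\eqref{eq:blocks} is invariant and has
degree at most~$2d$, and it is a sum of squares by
Lemma~\ref{lem:gram}. The formula for the sizes and the converse
remain.

Let~$e_1$, $e_2$ be the standard basis of~$\R^2$. In the
six-dimensional orthogonal
sum~$W = W_\trv \oplus W_\alt \oplus W_\std \oplus W_\std$ take the
vector~$w = (1, 1, \sqrt{2}\, e_1, \sqrt{2}\, e_2) / \sqrt{6}$. A
reflection of the plane has trace~$0$ and a rotation by~$\pm 2\pi/3$
has trace~$-1$, so
\[
6\, (w \cdot \sigma w) = 1 + \sgn\sigma + 2 \tr\rho(\sigma) =
\begin{cases}
1 + 1 + 4 = 6&\text{if~$\sigma = \id$,}\\
1 - 1 + 0 = 0&\text{if~$\sigma$ is a transposition,}\\
1 + 1 - 2 = 0&\text{if~$\sigma$ is a 3-cycle.}
\end{cases}
\]
Since~$\tau w \cdot \sigma w = w \cdot \tau^{-1}\sigma w$, \emph{the
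  six vectors~$\sigma w$ form an orthonormal basis of~$W$.}

Expand a polynomial map~$F\colon \R^3 \to W$ of degree at most~$d$ in
this basis, as~$F(x) = \sum_\sigma q_\sigma(x)\, \sigma w$. Comparing
the coefficients of~$\tau\sigma w$ in~$F(\tau x)$ and
in~$\tau(F(x))$, we see that~$F$ is equivariant if and only
if~$q_{\tau\sigma} = \tau q_\sigma$ for all~$\sigma$ and~$\tau$, that
is, if and only if~$q_\sigma = \sigma q_\id$ for all~$\sigma$. Hence
\begin{equation}
\label{eq:bijection}
q \mapsto F_q,\qquad F_q(x) = \sum_\sigma (\sigma q)(x)\, \sigma w,
\end{equation}
is a linear bijection from~$\R[x]_{\leq d}$ to~$E(W)$. A map into~$W$
is equivariant exactly when its four components are, so
\[
E(W) = E(W_\trv) \oplus E(W_\alt) \oplus E(W_\std) \oplus E(W_\std).
\]
Taking dimensions gives~$\binom{d+3}{3} = a + b + 2c$. Moreover,
if~$f$, $g$, $h$, $k$ are the four components of~$F_q$, then
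Pythagoras' theorem gives
\begin{equation}
\label{eq:pythagoras}
\sum_\sigma (\sigma q)^2 = \|F_q\|^2 = f^2 + g^2 + \|h\|^2 + \|k\|^2.
\end{equation}

Now let~$p = \sum_j q_j^2$ be invariant and of degree at most~$2d$.
Leading forms of real squares cannot cancel, so each~$q_j$ has degree
at most~$d$. Averaging over the group and
applying~\eqref{eq:pythagoras} to each~$q_j$ we get
\[
p = \frac{1}{6} \sum_j \sum_\sigma (\sigma q_j)^2
= \frac{1}{6} \sum_j f_j^2 + \frac{1}{6} \sum_j g_j^2
+ \frac{1}{6} \sum_j \bigl(\|h_j\|^2 + \|k_j\|^2\bigr),
\]
which has the form~\eqref{eq:blocks} by Lemma~\ref{lem:gram}.\qed


\section{Further results}
\label{sec:further}

\subsection*{Arbitrary finite groups}

On the way to their theorem, Machado and Oliveira~\cite[\S4]{MO} prove
a complex version for every finite group of coordinate permutations.
The argument above gives this as well.

Let a finite group~$G$ act linearly on~$\R^n$ and let~$\K$ be~$\R$
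or~$\C$. For an inner product space~$W$ over~$\K$ on which~$G$ acts by
linear isometries, define~$E(W)$ and~$V(W)$ as
in~\S\ref{sec:symmetry}, with maps~$\R^n \to W$. Inner products are
linear in the first argument, and~$\langle A, B\rangle = \tr(B^* A)$.
Lemma~\ref{lem:gram} still holds,
since~$\langle V(W), y y^*\rangle = \|\sum_k \overline{y_k} F_k\|^2$.

Now take for~$W$ the regular representation of~$G$ over~$\K$, which by
definition has an orthonormal basis of the
form~$(\sigma w)_{\sigma \in G}$. Taking orthogonal complements of
invariant subspaces splits it into irreducible ones. Equivalent
summands are isometrically equivalent, as an equivalence~$T$ can be
replaced by~$T (T^* T)^{-1/2}$. So~$W$ is an orthogonal sum
\[
W = W_1^{\oplus m_1} \oplus \cdots \oplus W_r^{\oplus m_r}
\]
with the~$W_i$ irreducible and pairwise inequivalent.

\begin{theorem}
\label{thm:general}
A polynomial~$p$ on~$\R^n$ of degree at most~$2d$ is $G$-invariant and
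of the form~$\sum_j |q_j|^2$ with~$q_j \in \K[x]$ if and only
if~$p = \sum_{i=1}^r \langle V(W_i), Q_i\rangle$ for some positive
semidefinite matrices~$Q_i$ over~$\K$. The entries of~$V(W_i)$ are
invariant, and its size~$h_i$
satisfies~$\sum_{i=1}^r m_i h_i = \binom{n+d}{d}$.
\end{theorem}

\begin{proof}
The invariance of the entries and the ``if'' part follow as before.
The proof that~\eqref{eq:bijection} is a bijection used only that
the~$\sigma w$ form a basis. So it identifies~$\K[x]_{\leq d}$
with~$E(W) = \bigoplus_i E(W_i)^{\oplus m_i}$, which gives the formula
for the sizes. If~$p = \sum_j |q_j|^2$ is invariant and of degree at
most~$2d$, then~$\deg q_j \leq d$
and~$p = |G|^{-1} \sum_j \|F_{q_j}\|^2$. Split each~$F_{q_j}$ into its
components and apply Lemma~\ref{lem:gram}.
\end{proof}

Two textbook facts translate this into the terms of~\cite{MO}
when~$\K = \C$. First, every irreducible representation occurs in the
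regular one as many times as its dimension~\cite[\S2.4]{Serre},
so~$m_i = \dim W_i$. Second, the multiplicity of an irreducible
representation~$U$ in a representation~$U'$
is~$\dim \Hom_G(U, U')$, by Schur's lemma~\cite[\S2.2]{Serre}.
Sending~$F$ to the map~$\ell \mapsto \ell \circ F$ identifies~$E(W_i)$
with~$\Hom_G(W_i^*, \C[x]_{\leq d})$, so~$h_i$ is the multiplicity of
the dual representation~$W_i^*$ in~$\C[x]_{\leq d}$. Our blocks
therefore have the same sizes as those of~\cite{MO}. This is also true
in Theorem~\ref{thm:main}: its three spaces complexify to the three
irreducible representations of~$\Scal_3$, and complexification does
not change the dimension of the solution space of a real linear
system.

\subsection*{Explicit matrices}

We return to~$\Scal_3$. Explicit matrices are known from invariant
theory (see~\cite{GP} and~\cite{CLL}). In our setting they come from
the usual description of equivariant maps of dihedral groups in a
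complex coordinate (see Golubitsky, Stewart, and
Schaeffer~\cite[Chapter~XII]{GSS}), whose proof we include.

Let~$\omega = e^{2\pi i/3}$ and identify~$W_\std$ with~$\C$, so that
the triangle has vertices~$1$, $\omega$,~$\omega^2$ and the inner
product of~$\xi$ and~$\eta$ is~$\re(\xi \overline{\eta})$.
Put~$s = u + v + t$ and~$z = u + \omega v + \omega^2 t$. Let~$\nu(m)$
be the number of triples~$(\alpha, \beta, \gamma)$ of nonnegative
integers with~$\alpha + 2\beta + 3\gamma \leq m$.

\begin{proposition}
With~$\alpha$, $\beta$, $\gamma$ ranging over the nonnegative
integers, the members of degree at most~$d$ of the following families
are bases over~$\R$:
\begin{align*}
E(W_\trv)&\colon\quad s^\alpha |z|^{2\beta} \re (z^{3\gamma}),\\
E(W_\alt)&\colon\quad s^\alpha |z|^{2\beta} \im (z^{3\gamma + 3}),\\
E(W_\std)&\colon\quad s^\alpha |z|^{2\beta} z^{3\gamma + 1}
\quad\text{and}\quad s^\alpha |z|^{2\beta} \bar{z}^{3\gamma + 2}.
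\end{align*}
Hence~$a = \nu(d)$, $b = \nu(d - 3)$,
and~$c = \nu(d - 1) + \nu(d - 2)$.
\end{proposition}

\begin{proof}
The linear forms~$s$, $z$, $\bar{z}$ are independent, so the
monomials~$s^\alpha z^j \bar{z}^k$ of degree at most~$d$ form a basis
of~$\C[u, v, t]_{\leq d}$. The group is generated by the
permutations~$(u, v, t) \mapsto (u, t, v)$
and~$(u, v, t) \mapsto (t, u, v)$. They fix~$s$ and act, both on~$z$
and on~$W_\std$, by conjugation and by multiplication by~$\omega$
respectively. Consider the conditions
\[
F(u, t, v) = \overline{F(u, v, t)}\qquad\text{and}\qquad
F(t, u, v) = \omega^m F(u, v, t)
\]
on~$F \in \C[u, v, t]_{\leq d}$. The first says that the coefficients
of~$F$ in our basis are real, and the second that only monomials
with~$j - k \equiv m \pmod 3$ occur.

For~$m = 1$ the conditions define~$E(W_\std)$, and these monomials are
the ones listed. For~$m = 0$ they say that~$\re F \in E(W_\trv)$
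and~$\im F \in E(W_\alt)$. In this case replace each pair of conjugate
monomials~$M$, $\overline{M}$, where~$M$ has~$j > k$, by~$\re M$
and~$i \im M$. The real members of the new basis give the basis
of~$E(W_\trv)$, and the imaginary ones give that of~$E(W_\alt)$.
\end{proof}

The real part of an element of~$\Z[\omega]$ lies in~$\frac{1}{2}\Z$
and its imaginary part in~$\frac{\sqrt{3}}{2}\Z$, so with these bases
the entries of all three matrices have rational coefficients.
Finally,~$\nu(12)$, \dots,~$\nu(15)$ are~$102$, $123$, $147$,
and~$174$. For~$d = 15$ we thus get~$a = 174$, $b = 102$,
and~$c = 270$, the sizes reported in~\cite{MO}.


\end{document}
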